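\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{I_{\{#1\}}}

\title{The Laws of an Integrable Response and of Its Conditional Mean Determine the Family of a Generalized Linear Model,\\ with Consequences for Goodness-of-Fit Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The goodness-of-fit test of Kremling and Dikta checks a regression model through the marginal distribution of the response alone. Its consistency has so far rested on the assumption that misspecification is visible there. We determine when this is true for generalized linear models.

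Let $G$ and $F$ be distributions on $\R$ with finite means. Some natural exponential family turns conditional means with law $G$ into a response with law $F$ if and only if $G$ is strictly (irreducibly) below $F$ in convex order, and this family is unique. No further condition is needed, and uniqueness can fail without the first moment. Hence, for a continuous model and convergent estimators, the test is consistent against every wrong natural exponential family when the regression function is correct and integrable.

If the conditional means stay in a compact set inside the response range and the fitted marginal has an exponential moment, then the discrepancy measured by Andrews' conditional Kolmogorov test is at most a constant times a tail-weighted marginal discrepancy, uniformly over all such families. In the limit experiment for local reweightings of the response in a regular model, the marginal test is admissible, whereas Andrews' test is inadmissible outside degenerate cases.
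\end{abstract}

\noindent\textit{Keywords:} Model checking, Distributional regression, Natural exponential family, Convex order, Martingale Schr\"odinger bridge

\section{Introduction}

Fitting a generalized linear model (GLM; Nelder and Wedderburn, 1972) to a response $Y\in\R$ and covariates $X\in\R^p$ involves two choices. One is the regression function $m(x)=\E[Y|X=x]$. The other is the response family, for instance normal, gamma or Poisson. Prediction intervals and tail probabilities depend on the second choice, so it has to be checked against the data. Given i.i.d.\ observations $(X_i,Y_i)$, $1\le i\le n$, the hypothesis is
\[
H_0:\ Y \text{ given } X \text{ has distribution function } F(\cdot\,|\vt,X)\text{ for some }\vt\in\Theta\subseteq\R^q .
\]

The conditional Kolmogorov test of Andrews (1997) uses an estimator $\hat\vt_n$ and the process
\begin{equation}\label{eq:andrews}
\nu_n(t,x)=\frac1{\sqrt n}\sum_{i=1}^n\big(\ind{Y_i\le t}-F(t|\hat\vt_n,X_i)\big)\ind{X_i\le x}.
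\end{equation}
Bierens and Wang (2012) replace the indicators by complex exponentials. Both procedures search over $p+1$ dimensions. The tests of Stute (1997) and Stute and Zhu (2002) address the regression function only.

Kremling and Dikta (2024) drop the indicator $\ind{X_i\le x}$ from \eqref{eq:andrews}. Their test thus examines what forecasters call marginal calibration (Gneiting et al., 2007). Two questions remain open in their work. First, their consistency theorem assumes that the true marginal law of $Y$ differs from those implied by the model (their Assumption H1). It does not say which alternatives have this property. Second, in their simulations the test often beats that of Andrews when the distribution is wrong, although it discards information. They leave a theoretical comparison to future research.

For GLMs, the first question is an identification problem. If $G$ is the law of $m(X)$ and $P_m$ is the member of the response family with mean $m$, then $Y$ has law
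\begin{equation}\label{eq:mix}
F=\int P_m\,G(dm).
\end{equation}
Classical mixture theory recovers $G$ from $F$ when the family is known (Barndorff-Nielsen, 1965). Here $G$ is known and the family is not. The family is an infinite-dimensional parameter and enters \eqref{eq:mix} nonlinearly. Rathouz and Gao (2009) and Huang (2014) estimate it, but from the pairs $(X_i,Y_i)$.

The closest earlier work is in martingale transport. Among the laws of pairs $(M,Y)$ with given marginals and $\E[Y|M]=M$, the one with least entropy relative to the product law is the martingale Schr\"odinger bridge (cf.\ Henry-Labord\`ere, 2019). Nutz and Wiesel (2024) show that its log-density has the form $f(m)+g(y)+h(m)(y-m)$, under a finite-entropy assumption and further conditions on the marginals. In statistical language this is a GLM, so their result solves \eqref{eq:mix} under those conditions. See Backhoff et al.\ (2026) for the multivariate theory.

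We solve \eqref{eq:mix} for all marginals with finite means and apply the solution to both questions.
\begin{itemize}
\item A solution exists if and only if $G$ is strictly below $F$ in convex order, and it is unique (Theorem~\ref{thm:main}). The key is an inequality with a universal constant, which takes the place of all entropy assumptions.
\item For a continuous model and convergent estimators, the marginal test detects every wrong natural exponential family if the regression function is correct and integrable (Theorem~\ref{thm:cons}). The integrable GLMs whose marginal matches the fitted one are described exactly (Corollary~\ref{cor:blind}).
\item Under a compactness and a moment condition on the null model, Andrews' discrepancy is bounded by a multiple of a tail-weighted marginal discrepancy. The bound is uniform over all families with the same regression function (Theorem~\ref{thm:global}).
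\item For local reweightings of the response in a regular parametric model, the marginal process is asymptotically sufficient and the marginal test is admissible. Outside degenerate cases, Andrews' test is strictly dominated by a test based on that process (Theorem~\ref{thm:local}).
\end{itemize}

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:id} contains the identification theorem. Consistency is treated in Section~\ref{sec:cons} and power in Section~\ref{sec:power}. Section~\ref{sec:ex} gives examples, including some that show why the conditions are needed. The proofs are in the appendix.

\section{Definition of the test statistic and the alternatives}\label{sec:def}

We use the same symbol for a distribution on $\R$ and its distribution function, and $\|\cdot\|$ for the supremum norm. Let $H$ be the law of $X$, let $\hat F_{Y,n}$ be the empirical distribution function of the responses, and put
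\[
\hat F_{Y,\vt}(t)=\frac1n\sum_{i=1}^nF(t|\vt,X_i),\qquad F_{Y,\vt}(t)=\E F(t|\vt,X).
\]
The marginal process is $\alpha_n=\sqrt n\,(\hat F_{Y,n}-\hat F_{Y,\hat\vt_n})$. Its bootstrap version $\alpha_n^*$ is computed from the same covariates, independent responses $Y_i^*\sim F(\cdot\,|\hat\vt_n,X_i)$, and the refitted estimator $\hat\vt_n^*$. The \emph{marginal test} rejects if $\|\alpha_n\|>c_n$, where $c_n$ is the conditional quantile of $\|\alpha_n^*\|$ of a fixed order in $(0,1)$.

Let $\lambda$ be a $\sigma$-finite measure on $\R$ that is not concentrated on one point. The \emph{response family} generated by $\lambda$ is the natural exponential family
\[
e^{\eta y-A(\eta)}\lambda(dy),\qquad\text{for all $\eta$ with }A(\eta)=\log\int e^{\eta y}\lambda(dy)<\infty .
\]
The measure $\lambda$ may be discrete, continuous or singular, and steepness is not required. Multiplying $\lambda$ by the exponential of an affine function does not change the family. In particular, two families with a common member coincide.

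The members increase stochastically in the canonical parameter $\eta$, so at most one of them has a given finite mean $m$. We denote it by $P_m$ and its parameter by $\eta(m)$, and we put $a(m)=A(\eta(m))$.

We say that $(X,Y)$ \emph{follows a GLM} if, for some response family and some function $m$, the law of $Y$ given $X$ is $P_{m(X)}$. No link function or linear predictor is imposed on $m$. We write $M=m(X)$.

\section{Identification of the response family}\label{sec:id}

Let $G$ and $F$ have finite first moments. Let $I_F$ be the interior of the convex hull of the support of $F$, and put
\[
u(s)=\int(y-s)_+F(dy)-\int(m-s)_+G(dm).
\]
We say that $G$ is \emph{strictly below $F$ in convex order}, written $G\prec F$, if the two means agree, $G(I_F)=1$, and $u>0$ on $I_F$. This is irreducibility in the sense of Beiglb\"ock and Juillet (2016). Recall that convergence in the Wasserstein distance $W_1$ is weak convergence together with uniform integrability.

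\begin{theorem}\label{thm:main}
Let $G$ and $F$ be distributions on $\R$ with finite first moments.
\begin{enumerate}
\item[(i)] A response family with $F=\int P_m\,G(dm)$ exists if and only if $G\prec F$.
\item[(ii)] There is at most one such family.
\item[(iii)] The joint law $G(dm)P_m(dy)$ is a weakly continuous function of $(G,F)$ on $\{G\prec F\}$, when both marginals carry the distance $W_1$.
\end{enumerate}
\end{theorem}

So, once the law of the conditional mean is fixed, choosing a response family is the same as choosing a marginal law for $Y$. The marginal determines the variance function and all conditional quantiles.

To explain the proof of (ii), suppose that \eqref{eq:mix} holds and define
\begin{equation}\label{eq:chi}
\chi(y)=\log\int e^{\eta(m)y-a(m)}G(dm),\qquad r(m,y)=e^{\eta(m)y-a(m)-\chi(y)}.
\end{equation}
Then $F(dy)=e^{\chi(y)}\lambda(dy)$ and $P_m(dy)=r(m,y)F(dy)$. The function $\chi$ is the logarithm of a Laplace transform and is finite $F$-a.e. Hence it is convex and lower semicontinuous, and it is finite and smooth on $I_F$.

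For two families, the average symmetrized Kullback--Leibler divergence is formally the integral of a function of $y$ against the difference of the marginals. This suggests that it vanishes when the marginals agree. The difficulty is that this function need not be integrable. The following bound overcomes it.

\begin{lemma}\label{lem:key}
If $G$ and $F$ have finite first moments and satisfy \eqref{eq:mix} for some response family, then
\[
\int_{I_F}u(s)\chi''(s)\,ds\le1+\log2 .
\]
\end{lemma}

\section{Consistency of the test}\label{sec:cons}

\begin{assumption}{M1}\label{ass:m1}
For each $\vt$, the model is a GLM with regression function $m_\vt$. Its response family may depend on $\vt$, for example through a dispersion parameter. For $H$-a.e.\ $x$, the map $\vt\mapsto F(\cdot\,|\vt,x)$ is continuous in the supremum norm.
\end{assumption}

\begin{assumption}{E1}\label{ass:e1}
For some $\vt_1\in\Theta$, both $\hat\vt_n$ and $\hat\vt_n^*$ converge to $\vt_1$ in probability, under the joint law of the data and the bootstrap sample.
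\end{assumption}

The regression part of the model can be correct in two natural senses.

\begin{assumption}{R1}\label{ass:r1}
$\E|Y|<\infty$ and $\E[Y|X]=m_{\vt_1}(X)$.
\end{assumption}

\begin{assumption}{R1'}\label{ass:r1p}
The canonical parameter is linear in $x$, both for the true law and for the model at $\vt_1$. The vector $XY$ is integrable and has the same expectation under both.
\end{assumption}

For the maximum likelihood estimator and under the usual regularity conditions, \ref{ass:r1} holds whenever the model for the mean is correct, whatever the true family (Gourieroux et al., 1984). The moment condition in \ref{ass:r1p} is the limit of the likelihood equations for a canonical link.

\begin{theorem}\label{thm:cons}
Let $(X,Y)$ follow a GLM with an arbitrary response family, and let $H_0$ be false. Under Assumptions \ref{ass:m1} and \ref{ass:e1}, and either \ref{ass:r1} or \ref{ass:r1p}, the law of $Y$ differs from $F_{Y,\vt_1}$, and
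\[
\lim_{n\to\infty}\P(\|\alpha_n\|>c_n)=1 .
\]
\end{theorem}

Parts (i) and (ii) of Theorem~\ref{thm:main} also say exactly what can happen when the regression function is wrong.

\begin{corollary}\label{cor:blind}
Let $F_{Y,\vt_1}$ have a finite first moment and let $m$ be an $H$-integrable function. A GLM with regression function $m$ and response marginal $F_{Y,\vt_1}$ exists if and only if the law of $m(X)$ is strictly below $F_{Y,\vt_1}$ in convex order. In that case there is exactly one.
\end{corollary}

Thus every regression function satisfying this order condition is hidden from the marginal comparison by exactly one family. The marginal test should therefore be paired with a test of the regression function.

\section{Power comparison with the conditional Kolmogorov test}\label{sec:power}

\noindent\textbf{Global comparison.}
Consider two GLMs with the same regression function. Let $F_0(\cdot\,|x)$ and $F_1(\cdot\,|x)$ be their conditional laws, $F_0$ and $F_1$ their marginals, and $G$ the law of $m(X)$. The index $0$ refers to the null model. The population versions of the two test statistics are
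\[
\Delta=\|F_1-F_0\|,\qquad
\Delta_A=\sup_{t,x}\big|\E\big[(F_1(t|X)-F_0(t|X))\ind{X\le x}\big]\big| .
\]
Clearly $\Delta\le\Delta_A$. For a converse, put
\[
d(F_1,F_0)=\|F_1-F_0\|+\int(1+|y|)\,|F_1(y)-F_0(y)|\,dy .
\]

\begin{assumption}{M2}\label{ass:m2}
The support of $G$ is a compact subset of $I_{F_0}$, and $\int e^{\delta|y|}F_0(dy)<\infty$ for some $\delta>0$.
\end{assumption}

This holds for the normal, Poisson, binomial, negative binomial, gamma and inverse Gaussian families, as long as the means stay in a compact subset of the open mean domain. It places no restriction on the alternative.

\begin{theorem}\label{thm:global}
Under Assumption \ref{ass:m2} there is a constant $C$, depending only on $G$ and $F_0$, such that every GLM with the same regression function satisfies
\[
\Delta_A\le\sup_t\E\big|F_1(t|X)-F_0(t|X)\big|\le C\,d(F_1,F_0).
\]
\end{theorem}

The constant does not involve the dimension of $X$. If both marginals live on a fixed bounded interval, then $\Delta$ and $\Delta_A$ are equivalent up to a constant. If both satisfy $\P(|Y|>y)\le Ke^{-y/K}$, splitting the integral in $d$ at $|y|=K\log(e/\Delta)$ gives
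\[
\Delta\le\Delta_A\le C_K\,\Delta\log^2(e/\Delta).
\]
Along a sequence of such alternatives, $\sqrt n\,\Delta_A/\log^2n\to\infty$ thus implies $\sqrt n\,\Delta\to\infty$. The power of the marginal test then tends to one, provided that $\sqrt n\,\|\hat F_{Y,\hat\vt_n}-F_0\|$ and $c_n$ stay bounded in probability.

\medskip
\noindent\textbf{Local comparison.}
The model need not be a GLM in the rest of this section. Fix $\vt_0$, let $f(y|\vt_0,x)$ be the conditional density, and consider the alternatives
\begin{equation}\label{eq:local}
f_n(y|x)\propto f(y|\vt_0,x)\,e^{g(y)/\sqrt n},\qquad g\text{ bounded and measurable}.
\end{equation}
They describe selection on the outcome. In a GLM, they change the response family and keep the canonical parameter.

We work in $L^2$ of the law of $(X,Y)$ under $\vt_0$, with inner product $\langle\cdot,\cdot\rangle$. Put
\[
k_t=\ind{Y\le t}-F(t|\vt_0,X),\qquad k_{t,x}=k_t\ind{X\le x},\qquad h_g=g(Y)-\E[g(Y)|X].
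\]

\begin{assumption}{E2}\label{ass:e2}
The model has a square-integrable score at $\vt_0$. Let $\Pi$ be the projection onto the orthogonal complement of its $q$ components. Under $\vt_0$, uniformly in $(t,x)$,
\[
\nu_n(t,x)=\frac1{\sqrt n}\sum_{i=1}^n(\Pi k_{t,x})(X_i,Y_i)+o_\P(1).
\]
\end{assumption}

This is the standard expansion for the maximum likelihood estimator in a regular model; see Andrews (1997). By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), under \eqref{eq:local} the processes $\nu_n$ and $\alpha_n$ converge weakly to
\[
\nu_\infty(t,x)=Z(\Pi k_{t,x}),\qquad\alpha_\infty(t)=Z(\Pi k_t).
\]
Here $Z$ is the Gaussian process on $L^2$ with covariance $\langle\cdot,\cdot\rangle$ and mean $\E_gZ(k)=\langle k,\Pi h_g\rangle$.

A \emph{limit test} is a $[0,1]$-valued measurable function $\phi$ of $Z$, with power $\E_g\phi$ and size $\E_0\phi$. Let $\mathcal M$ be the closed linear span of the functions $\Pi k_t$.

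\begin{theorem}\label{thm:local}
Let Assumption \ref{ass:e2} hold and let $\mathcal M\ne\{0\}$.
\begin{enumerate}
\item[(i)] The process $\alpha_\infty$ is sufficient for $g$ in the limit experiment.
\item[(ii)] For $c>0$, the test $\ind{\|\alpha_\infty\|>c}$ is admissible: a limit test with no larger size and nowhere smaller power has the same power function.
\item[(iii)] Suppose that $\Pi k_{t,x}\notin\mathcal M$ for some $(t,x)$, and that Andrews' test $\ind{\sup_{t,x}|\nu_\infty(t,x)|>c}$ has size in $(0,1)$. Then some limit test based on $\alpha_\infty$ alone has the same size and strictly larger power against every $g$ with $\Pi h_g\ne0$.
\end{enumerate}
The first condition in (iii) holds in every GLM for which $H$ is not concentrated on $q+1$ points.
\end{theorem}

Against these alternatives, the indicator $\ind{X_i\le x}$ thus adds only independent noise. This gives a precise sense in which dropping it is an advantage. The dominating test in (iii) is randomized and depends on $\vt_0$ and $H$. We do not claim that the supremum statistic itself dominates.

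\section{Examples}\label{sec:ex}

\noindent\textbf{Wrong families.}
Theorem~\ref{thm:cons} covers a normal model with unknown variance fitted to gamma data with the same linear mean. This is the comparison that Kremling and Dikta (2024) make for their bank transaction data. It also covers a Poisson model fitted to negative binomial data with constant shape, or to a Poisson family that has been truncated or reweighted at zero. The alternatives with non-normal or non-Poisson responses in their simulations are not natural exponential families and are not covered.

\medskip
\noindent\textbf{The first moment cannot be dropped.}
Let $X$ be uniform on $(-\pi/2,\pi/2)$ and consider the densities
\[
f_0(y|x)=\frac{e^{xy}\cos x}{2\cosh(\pi y/2)},\qquad
f_1(y|x)=\frac{2y\,e^{2xy}\cos^2x}{\sinh(\pi y)} .
\]
The first is the hyperbolic secant family (Morris, 1982). The second is the law of the average of two independent draws from it. They are different response families, and both have mean $\tan x$. Since
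\[
\int_{-\pi/2}^{\pi/2}e^{xy}\cos x\,dx=\frac{2\cosh(\pi y/2)}{1+y^2},\qquad
\int_{-\pi/2}^{\pi/2}e^{2xy}\cos^2x\,dx=\frac{\sinh(\pi y)}{2y(1+y^2)},
\]
the response is standard Cauchy in both models. So Theorem~\ref{thm:main}(ii) fails if only the moments of order less than one are assumed finite.

\medskip
\noindent\textbf{A hidden wrong mean.}
Consider Poisson regression with mean $e^{\beta^TX}$ and marginal $F_0$, where $X$ is bounded and includes an intercept. Let $b\ne0$ be bounded with $\E[b(X)X]=0$, and put $m(x)=e^{\beta^Tx}+\delta b(x)$. For small $\delta$, passing to the law of $m(X)$ changes $u$ only on a fixed compact subset of $I_{F_0}=(0,\infty)$, and by at most $|\delta|\,\E|b(X)|$. Hence this law is still strictly below $F_0$.

By Corollary~\ref{cor:blind}, some GLM with regression function $m$ has marginal $F_0$. Under it, $\beta$ still solves the population likelihood equations $\E[X(Y-e^{\beta^TX})]=0$. The limiting fitted marginal is then exactly right, although the regression function is wrong.

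\medskip
\noindent\textbf{A tail term is needed in Theorem~\ref{thm:global}.}
Let $X=\pm1$ with equal probabilities, and let the null model be $N(X,1)$ with marginal $F_0$. By Theorem~\ref{thm:main}, some family produces $F_0$ from the means $X/2$. By uniqueness it is invariant under reflection. So it has a symmetric generating measure $\lambda$, and the two members in use have parameters $\pm\eta$ with $\eta>0$.

For large $L$, add equal atoms at $\pm L$ to $\lambda$, with weight chosen so that the members with parameters $\pm\eta$ have means $\pm1$. The atoms then have probability $O(1/L)$. The resulting GLM has the correct regression function, and $\Delta\to0$ as $L\to\infty$. But its conditional laws converge in total variation to laws with means $\pm1/2$, so $\Delta_A$ does not tend to zero.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Each $P_m$ is equivalent to $F$ and is not a point mass, so $G(I_F)=1$. For $m\in I_F$ put
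\[
B(m,y)=\chi(y)-\chi(m)-\chi'(m)(y-m)\ge0 .
\]
For $y\in I_F$, Taylor's formula gives
\[
B(m,y)=\int_{I_F}\big[(y-s)_+-(m-s)_+-\ind{m>s}(y-m)\big]\chi''(s)\,ds ,
\]
and the bracket is nonnegative. The formula extends to finite endpoints of $I_F$, because $\chi$ is convex and lower semicontinuous. By Tonelli's theorem, \emph{every} pair $(M,Y)$ with marginals $G,F$ and $\E[Y|M]=M$ satisfies
\begin{equation}\label{eq:moder}
\E B(M,Y)=\int_{I_F}u(s)\chi''(s)\,ds .
\end{equation}
This way of integrating a convex function is due to Beiglb\"ock et al.\ (2017).

Now let $(M,Y)$ have law $G(dm)P_m(dy)$, and put $T=\eta(M)$. Given $Y=y$, the law of $M$ is $r(m,y)G(dm)$. By \eqref{eq:chi},
\[
\log\E[e^{sT}|Y=y]=\chi(y+s)-\chi(y),\qquad s\in\R .
\]
Let $S_y^+(\tau)=\P(T\ge\tau|Y=y)$ and $S_y^-(\tau)=\P(T\le\tau|Y=y)$. Markov's inequality yields, for all real $s$ and $\tau$,
\[
s\tau-\chi(y+s)+\chi(y)\le-\log\min\{S_y^+(\tau),S_y^-(\tau)\}.
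\]
Insert $y=Y$, $\tau=T$ and $s=M-Y$. This gives
\[
B(M,Y)+(\chi'(M)-T)(Y-M)\le V:=-\log\min\{S_Y^+(T),S_Y^-(T)\}.
\]
The second term on the left has conditional mean zero given $M$. Hence $\E B(M,Y)\le\E V$. Since $\P(S_Y^\pm(T)\le\delta)\le\delta$ for all $\delta>0$, we have $\P(V>v)\le\min\{1,2e^{-v}\}$. Thus $\E V\le1+\log2$, and \eqref{eq:moder} completes the proof.
\end{proof}

Existence will be obtained by approximation. Ghosal et al.\ (2022) use this strategy to avoid entropy conditions for Schr\"odinger bridges without a martingale constraint.

\begin{lemma}\label{lem:compact}
For each $n$, let $Y_n$ given $M_n$ be distributed as the member with mean $M_n$ of some response family. Suppose that the laws of $M_n$ and $Y_n$ converge in $W_1$ to $G$ and $F$, and that $G\prec F$. Then, along a subsequence, the law of $(M_n,Y_n)$ converges weakly to $G(dm)P_m(dy)$ for some response family.
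\end{lemma}

\begin{proof}
Let $T_n$ be the canonical parameter corresponding to $M_n$. As generating measure $\lambda_n$, take the member whose parameter is a median of $T_n$. Then $\lambda_n$ is a probability measure and $0$ is a median of $T_n$.

\emph{Step 1: $(T_n)$ is tight.}
Suppose not. Pass to a subsequence and, if necessary, reflect the line. Then there are $\eps>0$ and integers $l_n\to\infty$ with $\P(T_n>l_n^2)\ge\eps$. Split $(0,l_n^2]$ into $l_n$ intervals of length $l_n$. One of them, say $(s_n,s_n+l_n]$, contains $T_n$ with probability at most $1/l_n$. Put $\xi_n=\ind{T_n>s_n}$. Then $\P(\xi_n=0)\ge1/2$ and $\P(\xi_n=1)\ge\eps$.

Let $U$ and $U'$ be independent draws from members with parameters $\eta$ and $\eta'\ge\eta+l$. Their joint density at $(y,y')$ is $e^{-(\eta'-\eta)(y-y')}$ times its value at $(y',y)$. Hence $\P(U>U'+\delta)\le e^{-l\delta}$ for $\delta>0$. With primes denoting an independent copy, it follows that
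\[
\P(\xi_n=0,\ \xi_n'=1,\ Y_n>Y_n'+\delta)\le e^{-l_n\delta}+1/l_n\to0 .
\]
Let $(\xi,M,Y)$ be a subsequential limit in law of $(\xi_n,M_n,Y_n)$. Both values of $\xi$ have positive probability. By the last display and the portmanteau theorem, there is a real $y^*$ such that $Y\le y^*$ a.s.\ on $\{\xi=0\}$ and $Y\ge y^*$ a.s.\ on $\{\xi=1\}$.

Uniform integrability gives $\E[Y|M,\xi]=M$. So $M$ satisfies the same two inequalities, and $G(I_F)=1$ forces $y^*\in I_F$. Moreover,
\[
\E(Y-y^*)_+=\E[\xi(Y-y^*)]=\E[\xi(M-y^*)]=\E(M-y^*)_+ .
\]
Thus $u(y^*)=0$, which contradicts $G\prec F$.

\emph{Step 2: the limit.}
By stochastic monotonicity, $\lambda_n((y,\infty))\le2\,\P(Y_n>y)$, and likewise for the left tail. So $(\lambda_n)$ is tight. Let $W_n=1/\int e^{T_ny}\lambda_n(dy)$. Since $W_n\le e^{R|T_n|}/\lambda_n([-R,R])$ for every $R$, the sequence $(W_n)$ is tight as well.

Along a subsequence, $\lambda_n\to\lambda$ weakly and $(T_n,W_n,M_n,Y_n)\to(T,W,M,Y)$ in law. For continuous $\varphi$ with compact support in $\R^4$,
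\[
\E\varphi(T_n,W_n,M_n,Y_n)=\E\Big[W_n\int\varphi(T_n,W_n,M_n,y)e^{T_ny}\lambda_n(dy)\Big].
\]
Viewed as functions on $\R^3$, the expressions in the bracket are equicontinuous and have a common compact support. They therefore converge uniformly, and the identity passes to the limit.

Hence the law of $Y$ given $(T,W,M)$ is $We^{Ty}\lambda(dy)$. Since $F$ is not a point mass, neither is $\lambda$, so this conditional law belongs to the response family generated by $\lambda$. By uniform integrability its mean is $M$. Thus it equals $P_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Suppose that \eqref{eq:mix} holds. Then the means of $G$ and $F$ agree, and $G(I_F)=1$ as noted above. For $s\in I_F$, each $P_m$ charges both sides of $s$. So Jensen's inequality for $(y-s)_+$ is strict, and $u(s)>0$.

Conversely, let $G\prec F$. Then $u\ge0$ on $\R$ and the means agree. By the theorem of Strassen (1965), there is a pair $(M,Y)$ with marginals $G,F$ and $\E[Y|M]=M$.

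Choose nonconstant, finitely valued $\tilde Y_n\to Y$ in $L^1$. Choose finitely valued functions $K_n$ of $M$ whose $\sigma$-fields increase to $\sigma(M)$. Define $Y_n$ by replacing $\tilde Y_n$, independently and with probability $1/n$, by an independent copy. Then $Y_n\to Y$ and $M_n:=\E[Y_n|K_n]\to M$ in $L^1$.

The joint probabilities of $(K_n,Y_n)$ form a strictly positive matrix, with columns indexed by the values $y_j$ of $Y_n$. Consider the nonnegative matrices $(q_{ij})$ with the same row sums, the same column sums and the same values of $\sum_jq_{ij}y_j$. Minimize $\sum q_{ij}\log q_{ij}$ over this compact convex set. The set contains a positive matrix, and $q\log q$ has slope $-\infty$ at zero, so the minimizer is positive. Lagrange multipliers give
\[
\log q_{ij}=\eta_iy_j-a_i+g_j .
\]
After normalization, every row thus belongs to the response family generated by $\sum_je^{g_j}\delta_{y_j}$. This family solves \eqref{eq:mix} for the laws of $M_n$ and $Y_n$. Lemma~\ref{lem:compact} now provides a solution for $(G,F)$.

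(ii) Let $(P_m^0)$ and $(P_m^1)$ both solve \eqref{eq:mix}, with associated functions $\chi_j$, $r_j$ and $B_j$. By \eqref{eq:moder} and Lemma~\ref{lem:key}, for $j=0,1$,
\begin{equation}\label{eq:equal}
\iint B_j(m,y)P^0_m(dy)G(dm)=\iint B_j(m,y)P^1_m(dy)G(dm)\le1+\log2 .
\end{equation}
For fixed $m$, the function $\log(dP^1_m/dP^0_m)=\log(r_1/r_0)$ differs from $B_0-B_1$ by an affine function of $y$. Affine functions have the same integral under $P_m^0$ and $P_m^1$. So, for $G$-a.e.\ $m$, the Kullback--Leibler divergences satisfy
\[
\mathrm{KL}(P_m^1\|P_m^0)+\mathrm{KL}(P_m^0\|P_m^1)=\int(B_0-B_1)(m,y)\,(P_m^1-P_m^0)(dy).
\]
By \eqref{eq:equal}, the right side has $G$-integral zero. Hence $P_m^0=P_m^1$ for $G$-a.e.\ $m$, and the two families coincide.

(iii) Apply Lemma~\ref{lem:compact} to an arbitrary subsequence. By (ii), the limit does not depend on the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
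Let $\pi_1$ be the true law of $(X,Y)$ and $\pi_0$ its law under the model at $\vt_1$. Since $H_0$ is false, $\pi_1\ne\pi_0$. Suppose that the response marginals agree. Under \ref{ass:r1}, this contradicts Theorem~\ref{thm:main}(ii).

Under \ref{ass:r1p}, both generating measures are equivalent to the common marginal. Thus
\[
\ell:=\log\frac{d\pi_1}{d\pi_0}=b(x)+g(y)+\gamma^Txy
\]
for finite functions $b,g$ and a vector $\gamma$. The negative part of $\ell$ is $\pi_1$-integrable and its positive part is $\pi_0$-integrable. The same then holds for $S=b+g$.

As in Beiglb\"ock and Schachermayer (2011), truncate $b$ and $g$ at $\pm l$ and call the sum $S_l$. It lies between $0$ and $S$, converges to $S$, and has the same integral under $\pi_0$ and $\pi_1$. Fatou's lemma gives $\int S\,d\pi_1\le\int S\,d\pi_0$, and therefore $\int\ell\,d\pi_1\le\int\ell\,d\pi_0$. This says $\mathrm{KL}(\pi_1\|\pi_0)\le-\mathrm{KL}(\pi_0\|\pi_1)$, which is again a contradiction.

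So the law $F_Y$ of $Y$ satisfies $\|F_Y-F_{Y,\vt_1}\|>0$. By \ref{ass:m1} and dominated convergence,
\[
\E\sup_{|\vt-\vt_1|\le\delta}\|F(\cdot\,|\vt,X)-F(\cdot\,|\vt_1,X)\|\to0\qquad\text{as }\delta\to0 .
\]
Together with \ref{ass:e1}, this shows that $\hat F_{Y,\hat\vt_n}$ and $\hat F_{Y,\hat\vt_n^*}$ are uniformly within $o_\P(1)$ of $\hat F_{Y,\vt_1}$.

An average of $n$ independent random distribution functions is uniformly within $o_\P(1)$ of its mean, whatever their laws. This follows from Chebyshev's inequality, applied to the values and left limits on a finite grid of quantiles of the mean. We apply it to $\hat F_{Y,n}$, to $\hat F_{Y,\vt_1}$ and, conditionally on the data, to the bootstrap empirical distribution function. We obtain, in probability,
\[
n^{-1/2}\|\alpha_n\|\to\|F_Y-F_{Y,\vt_1}\|>0,\qquad n^{-1/2}\|\alpha_n^*\|\to0 .
\]
The second limit implies $n^{-1/2}c_n\to0$ in probability, and the claim follows.
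\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The first inequality is clear. Put $\eps=d(F_1,F_0)$. Since the middle term is at most one, we may assume that $\eps$ is small. Positive constants $c$ and $C$ depend only on $(G,F_0)$ and may change from line to line. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $G$.

\emph{Step 1: bounds that hold for every family.}
Let $[m_-,m_+]\subset I_{F_0}$ be the convex hull of the support of $G$. Choose bounded intervals $J_-$ to its left and $J_+$ to its right, at positive distance from it, with $F_0(J_\pm)>0$. We have $|u_1-u_0|\le\eps$. So, for small $\eps$ and $j=0,1$,
\[
u_j\ge c\ \text{ on }[m_-,m_+],\qquad F_j(J_\pm)\ge c .
\]
Choose the generating measure $\lambda_j=e^{-\chi_j}F_j$ so that $\chi_j(m_-)=\chi_j'(m_-)=0$. Then $\chi_j\ge0$. Lemma~\ref{lem:key} bounds $\int_{m_-}^{m_+}\chi_j''$, so $\chi_j$ and $|\chi_j'|$ are at most $C$ on $[m_-,m_+]$. By \eqref{eq:moder} and Lemma~\ref{lem:key} again,
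\[
\int\chi_j\,dF_j\le\int\chi_j\,dG+1+\log2\le C .
\]
Hence $\lambda_j(\R)\le1$ and, by Jensen's inequality, $\lambda_j(J_\pm)\ge c$.

Consider a member of family $j$ with parameter $\eta$ and mean $m\in[m_-,m_+]$. Jensen's inequality gives $1\ge\lambda_j(\R)\ge e^{A_j(\eta)-\eta m}$. Integrating only over $J_+$ or $J_-$, according to the sign of $\eta$, gives $A_j(\eta)\ge\eta m+c|\eta|-C$. Thus $|\eta|\le C$ and $|A_j(\eta)|\le C$.

Such a member therefore gives mass at least $c$ to each of $J_\pm$, so its variance is at least $c$. The variance is the derivative of the mean with respect to $\eta$. It follows that $\eta_j(m)$ is Lipschitz in $m$ with constant $C$.

Write $z=(1,y)^T$ and $w_j(m)=(-a_j(m),\eta_j(m))^T$. Put $v=w_1-w_0$ and, for $s\in[0,1]$,
\[
w_s=w_0+sv,\qquad r_s(m,y)=\frac{e^{w_s(m)^Tz}}{\int e^{w_s(m')^Tz}\,G(dm')} .
\]
For $s=0,1$ this agrees with \eqref{eq:chi}, and always $\int r_s(m,y)G(dm)=1$. For every $\delta>0$ and $G$-a.e.\ $m$,
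\begin{equation}\label{eq:rbounds}
|\partial_yr_s|\le Cr_s,\qquad r_s\ge c\ \text{ for }y\in J_-\cup J_+,\qquad r_s\le C_\delta e^{\delta|y|}.
\end{equation}
The first two bounds hold because $w_s$ is bounded. For the third, restrict the denominator to $|m'-m|\le\delta/C$ and use the Lipschitz property. The $G$-measure of this interval is bounded below as $m$ ranges over the compact support of $G$. We fix $\delta$ so small that $(1+y^2)e^{2\delta|y|}$ is $F_0$-integrable.

\emph{Step 2: the moment equations.}
Let $\varphi$ be locally absolutely continuous and integrable under $F_0$ and $F_1$. Coupling the two laws through their quantile functions shows that
\begin{equation}\label{eq:parts}
\Big|\int\varphi\,d(F_1-F_0)\Big|\le\int|\varphi'(y)|\,|F_1(y)-F_0(y)|\,dy .
\end{equation}
Both families satisfy $\int z\,r_j(m,y)F_j(dy)=(1,m)^T$. Therefore
\[
\rho(m):=\int z\,(r_1-r_0)\,dF_0=\int z\,r_1\,d(F_0-F_1).
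\]
The function $\rho$ is bounded, and \eqref{eq:rbounds} and \eqref{eq:parts} give $\|\rho\|_1\le C\eps$.

\emph{Step 3: inversion.}
We linearize, as Carlier and Laborde (2020) do for the classical Schr\"odinger system. We have
\begin{equation}\label{eq:ds}
\partial_sr_s(m,y)=r_s(m,y)\Big(v(m)^Tz-\int v(m')^Tz\,r_s(m',y)G(dm')\Big).
\end{equation}
Hence $\rho=(D-N)v$. Here $D$ is multiplication by the matrix $D(m)$, and $N$ is the integral operator on $L^2(G;\R^2)$ with kernel $N(m,m')$, where
\[
D(m)=\int_0^1\!\!\int zz^Tr_s(m,y)\,dF_0\,ds,\qquad
N(m,m')=\int_0^1\!\!\int zz^Tr_s(m,y)r_s(m',y)\,dF_0\,ds .
\]
By \eqref{eq:rbounds}, the eigenvalues of $D(m)$ lie in $[c,C]$ and the kernel of $N$ is bounded by $C$.

The operator $D-N$ is symmetric and annihilates constants. For a bounded function $\zeta$ with $G$-mean $\bar\zeta$,
\[
\int\zeta^T(D-N)\zeta\,dG=\int_0^1\!\!\int\operatorname{Var}_{r_s(\cdot,y)G}(\zeta^Tz)\,F_0(dy)\,ds\ge c\,\|\zeta-\bar\zeta\|_2^2 .
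\]
For the inequality, restrict $y$ to $J_-\cup J_+$. There $r_s\ge c$, and the integral of $zz^T$ over this set is positive definite.

Take $\zeta=v-D^{-1}\rho$. Then $(D-N)\zeta=ND^{-1}\rho$, which is bounded pointwise by $C\|\rho\|_1\le C\eps$. So $c\,\|\zeta-\bar\zeta\|_2^2\le C\eps\,\|\zeta-\bar\zeta\|_2$, and consequently
\[
\|v-\bar\zeta\|_1\le\|\zeta-\bar\zeta\|_2+\|D^{-1}\rho\|_1\le C\eps .
\]
Subtracting a constant from $v$ does not change \eqref{eq:ds}. Using \eqref{eq:rbounds} once more, we obtain
\begin{equation}\label{eq:rdiff}
\iint|r_1-r_0|\,dG\,dF_0\le C\eps .
\end{equation}

\emph{Step 4: conclusion.}
For every $t$,
\[
P_m^1(t)-P_m^0(t)=\int_{y\le t}(r_1-r_0)\,dF_0+\int_{y\le t}r_1\,d(F_1-F_0).
\]
Apply \eqref{eq:parts} to $\varphi(y)=r_1(m,\min\{y,t\})-r_1(m,t)$. The last integral is then at most
\[
r_1(m,t)\,|F_1(t)-F_0(t)|+C\int r_1(m,y)\,|F_1(y)-F_0(y)|\,dy
\]
in absolute value. Integrating over $G$ and using \eqref{eq:rdiff} gives $\int|P_m^1(t)-P_m^0(t)|\,G(dm)\le C\eps$.
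\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(i) Step functions are dense in $L^2$ of the law of $Y$, so $\Pi h_g\in\mathcal M$. The likelihood ratio of $g$ against $0$ is
\[
\exp\big(Z(\Pi h_g)-\tfrac12\langle\Pi h_g,\Pi h_g\rangle\big),
\]
which is therefore a function of $\alpha_\infty$. This proves sufficiency. In particular, for a limit test $\phi$, the function $\psi=\E_0[1-\phi\,|\,\alpha_\infty]$ satisfies $\E_g\psi=1-\E_g\phi$ for all $g$.

(ii) We use the argument of Stein (1956). Let $S=\{\|\alpha_\infty\|\le c\}$. Suppose that $\E_0\psi\ge\P_0(S)$ and that $\E_g\psi\le\P_g(S)$ for all $g$.

If $\psi$ does not vanish a.s.\ outside $S$, then by separability there are $t$, a sign $\sigma$ and $\delta>0$ with $\kappa:=\E_0[\psi\ind{\sigma\alpha_\infty(t)>c+\delta}]>0$. For $g=\sigma\tau I_{(-\infty,t]}$ with $\tau>0$, the difference $\E_g\psi-\P_g(S)$ is a positive multiple of
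\[
\E_0\big[(\psi-I_S)e^{\tau(\sigma\alpha_\infty(t)-c)}\big]\ge\kappa e^{\tau\delta}-1 .
\]
This is positive for large $\tau$, a contradiction. So $\psi\le I_S$, and the size condition forces $\psi=I_S$ a.s.

(iii) Let $\psi$ belong to Andrews' test. Given $\alpha_\infty$, some $\nu_\infty(t,x)$ is a nondegenerate normal variable, so $\psi<1$ a.s. Also $\E_0\psi>0$. We improve $\psi$ in one coordinate at a time, by the convexity argument behind the complete class theorem of Birnbaum (1955).

Let $(e_l)$ be an orthonormal basis of $\mathcal M$. Fix $l$, and write $\psi=\psi(z,W)$, where $z=Z(e_l)$ and $W$ collects the other variables $Z(e_{l'})$. Fix $W$, and let $\Phi$ be the standard normal law. If $\int\psi\,d\Phi=0$, put $\psi_l=0$.

Otherwise, consider the intervals of $\Phi$-mass $\int\psi\,d\Phi$. As they move from the left half-line to the right half-line, their first moments increase continuously and strictly. Since $\psi<1$, the Neyman--Pearson lemma places $\int z\psi\,d\Phi$ strictly between the two extremes. So there is a unique bounded interval, depending measurably on $W$, whose indicator $\psi_l$ satisfies
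\[
\int(\psi_l-\psi)\,d\Phi=\int z\,(\psi_l-\psi)\,d\Phi=0 .
\]
For $\tau\ne0$, let $L$ be the affine function that agrees with $e^{\tau z}$ at the endpoints of this interval. Then $e^{\tau z}-L(z)$ is negative inside the interval and positive outside. Hence
\[
\int(\psi_l-\psi)e^{\tau z}\,d\Phi=\int(\psi_l-\psi)(e^{\tau z}-L)\,d\Phi<0 .
\]
The likelihood ratio is $e^{\tau z}$ times a positive function of $W$, with $\tau=\langle e_l,\Pi h_g\rangle$. Therefore $\E_g\psi_l=\E_g\psi$ if $\tau=0$, and $\E_g\psi_l<\E_g\psi$ otherwise. Let $\bar\psi$ be a convex combination of all the $\psi_l$ with positive weights. The test $1-\bar\psi$ has the required properties.

For the last assertion, the law of $(X,Y)$ in a GLM has density $r(m(x),y)$ with respect to $H\otimes F$, where $F$ is the law of $Y$. Choose $q+2$ disjoint sets of positive $H$-measure on which $\eta(m(x))$ and $a(m(x))$ are bounded. Choose two disjoint bounded sets of positive $F$-measure on which $\chi$ is bounded.

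Let $b_2\ne0$ be a linear combination of the indicators of the two latter sets with $F$-mean zero. Let $b_1$ range over the linear combinations of the indicators of the former sets with $H$-mean zero. The bounded functions
\[
h(x,y)=\frac{b_1(x)\,b_2(y)}{r(m(x),y)}
\]
form a space of dimension $q+1$, and they satisfy $\E[h|X]=\E[h|Y]=0$. Some $h\ne0$ among them is orthogonal to the $q$ components of the score. For this $h$ we have $\langle h,\Pi k_t\rangle=\langle h,k_t\rangle=0$ for all $t$, so $h\perp\mathcal M$. On the other hand,
\[
\langle h,\Pi k_{t,x}\rangle=\E\big[h\,\ind{Y\le t,\,X\le x}\big]
\]
cannot vanish for all $(t,x)$. Hence some $\Pi k_{t,x}$ lies outside $\mathcal M$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K., 1997. A conditional Kolmogorov test. Econometrica 65, 1097--1128.

Backhoff, J., Beiglb\"ock, M., Bifronte, G., Ley, A., 2026. Bridging classical and martingale Schr\"odinger bridges. arXiv:2604.01299.

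Barndorff-Nielsen, O., 1965. Identifiability of mixtures of exponential families. J.\ Math.\ Anal.\ Appl.\ 12, 115--121.

Beiglb\"ock, M., Juillet, N., 2016. On a problem of optimal transport under marginal martingale constraints. Ann.\ Probab.\ 44, 42--106.

Beiglb\"ock, M., Nutz, M., Touzi, N., 2017. Complete duality for martingale optimal transport on the line. Ann.\ Probab.\ 45, 3038--3074.

Beiglb\"ock, M., Schachermayer, W., 2011. Duality for Borel measurable cost functions. Trans.\ Amer.\ Math.\ Soc.\ 363, 4203--4224.

Bierens, H.J., Wang, L., 2012. Integrated conditional moment tests for parametric conditional distributions. Econometric Theory 28, 328--362.

Birnbaum, A., 1955. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. Ann.\ Math.\ Statist.\ 26, 21--36.

Carlier, G., Laborde, M., 2020. A differential approach to the multi-marginal Schr\"odinger system. SIAM J.\ Math.\ Anal.\ 52, 709--717.

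Ghosal, P., Nutz, M., Bernton, E., 2022. Stability of entropic optimal transport and Schr\"odinger bridges. J.\ Funct.\ Anal.\ 283, 109622.

Gneiting, T., Balabdaoui, F., Raftery, A.E., 2007. Probabilistic forecasts, calibration and sharpness. J.\ R.\ Stat.\ Soc.\ B 69, 243--268.

Gourieroux, C., Monfort, A., Trognon, A., 1984. Pseudo maximum likelihood methods: theory. Econometrica 52, 681--700.

Henry-Labord\`ere, P., 2019. From (martingale) Schr\"odinger bridges to a new class of stochastic volatility models. Preprint.

Huang, A., 2014. Joint estimation of the mean and error distribution in generalized linear models. J.\ Amer.\ Statist.\ Assoc.\ 109, 186--196.

Kremling, G., Dikta, G., 2024. Bootstrap-based goodness-of-fit test for parametric families of conditional distributions. arXiv:2409.20262. Comput.\ Statist.\ Data Anal., doi:10.1016/j.csda.2025.108289.

Morris, C.N., 1982. Natural exponential families with quadratic variance functions. Ann.\ Statist.\ 10, 65--80.

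Nelder, J.A., Wedderburn, R.W.M., 1972. Generalized linear models. J.\ R.\ Stat.\ Soc.\ A 135, 370--384.

Nutz, M., Wiesel, J., 2024. On the martingale Schr\"odinger bridge between two distributions. arXiv:2401.05209.

Rathouz, P.J., Gao, L., 2009. Generalized linear models with unspecified reference distribution. Biostatistics 10, 205--218.

Stein, C., 1956. The admissibility of Hotelling's $T^2$-test. Ann.\ Math.\ Statist.\ 27, 616--623.

Strassen, V., 1965. The existence of probability measures with given marginals. Ann.\ Math.\ Statist.\ 36, 423--439.

Stute, W., 1997. Nonparametric model checks for regression. Ann.\ Statist.\ 25, 613--641.

Stute, W., Zhu, L.-X., 2002. Model checks for generalized linear models. Scand.\ J.\ Statist.\ 29, 535--545.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

\endgroup
\end{document}
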